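\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\mca}{\succeq_{\mathrm{m.c.}}^{\alpha}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{R\'enyi partial orders for BISO channels by counting zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Deciding whether one channel is more capable than another takes a comparison at every input distribution. For two binary input symmetric output (BISO) channels with equal R\'enyi capacity of order $\alpha\neq1$, Hirche proved that it suffices for their $\alpha$-Lorenz curves to be ordered, with the conclusion reversed for $\frac13\le\alpha\le\frac12$. We give a short, self-contained proof of this theorem for all $\alpha\in(0,\infty)\setminus\{1\}$. The convexity property behind it is governed by a sum of four exponentials in $1/\alpha$. Such a sum has at most three zeros, and three are evident: $\alpha=1,\frac12,\frac13$. This fixes its sign for all orders at once and explains the reversal.

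\keywords{Channel partial orders \and R\'enyi mutual information \and Exponential sums.}
\end{abstract}

\section{Introduction}

Noise cannot increase mutual information, but this fact alone does not say which of two channels loses less. The more capable order of K\"orner and Marton~\cite{KM} is one way to make such a comparison. For binary input symmetric output (BISO) channels of equal capacity, Geng et al.~\cite{GNSW} found a sufficient condition in terms of Lorenz curves. It places every such channel between the binary symmetric channel (BSC) and the binary erasure channel (BEC). Hirche~\cite[Theorem~1]{H25} extended the condition to R\'enyi mutual information of order $\alpha\ne1$, for BISO channels of equal $\alpha$-capacity, and found that the ordering is reversed for $\frac13\le\alpha\le\frac12$.

Both proofs apply a majorization inequality~\cite{HP} to a function of one variable, and the difficulty lies in deciding when that function is convex. For Shannon information this is the convexity behind Mrs.\ Gerber's lemma~\cite{WZ}. For R\'enyi information it is imported from~\cite[Lemma~IV.10]{H20}. There the second derivative test is converted into an extremum problem for an auxiliary function, which is differentiated again and analyzed according to the range of the order. A closely related convexity statement, with the same exceptional orders, appears earlier in Alsan's work on polarization~\cite[Lemma~6]{Alsan}.

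We keep the reduction of~\cite{GNSW,H25} and remove this analysis. We freeze the channel parameter and the input, and let the \emph{order} vary. Up to a positive factor, the second derivative is then a sum of four exponentials in $1/\alpha$ with three evident zeros, and Rolle's theorem leaves room for no others. No estimates and no separate arguments for different ranges of $\alpha$ are needed. Counting zeros of exponential sums is a classical method~\cite{Laguerre,Jameson}; our contribution is its application to this problem. Every step is proved below, and the argument also identifies the cases of equality.

\section{Preliminaries and technical tools}

\subsection{Notation}
Throughout, $\alpha\in(0,\infty)\setminus\{1\}$ and $\beta=1/\alpha$. Logarithms are natural. A BISO channel has inputs $\{0,1\}$, outputs $\{\pm1,\dots,\pm l\}$, and transition probabilities $p_y=P_{Y|X}(y|0)=P_{Y|X}(-y|1)$. A self-symmetric output, such as an erasure, is split into two equally likely outputs, and pairs with $p_y=p_{-y}=0$ are discarded. Neither operation changes the mutual informations below. We write $x=P_X(0)$ and
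\begin{equation}
K(r)=\Big(\frac{1+r}{2}\Big)^{\beta}+\Big(\frac{1-r}{2}\Big)^{\beta},\qquad 0\le r\le1 .
\end{equation}
In the notation of~\cite{H25}, $K(r)=k_{1/\alpha}(\frac{1\pm r}{2})$. On $(0,1)$ the derivative $K'$ has the sign of $\beta-1$. Hence $K$ is a homeomorphism from $[0,1]$ onto the closed interval $J$ with endpoints $2^{1-\beta}$ and $1$.

\subsection{R\'enyi mutual information}
For a BISO channel, Sibson's mutual information~\cite{Sibson,Verdu} reads
\begin{equation}\label{eq:sibson}
I^S_\alpha(X:Y)=\frac{1}{1-\beta}\log\sum_{y}\big(x\,p_y^\alpha+(1-x)\,p_{-y}^\alpha\big)^{\beta}.
\end{equation}
Its maximum over $x\in[0,1]$ is the $\alpha$-capacity $C_\alpha$.

\subsection{R\'enyi partial orders}
\begin{definition}[\cite{H25}]
For channels $W_i:X\mapsto Y_i$, $i=1,2$, we write $W_1\mca W_2$ and call $W_1$ $\alpha$-more capable than $W_2$ when $I^S_\alpha(X:Y_1)\ge I^S_\alpha(X:Y_2)$ at every input distribution.
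\end{definition}

\subsection{$\alpha$-Lorenz curves}
To each pair of outputs $\pm y$ we attach a weight and a bias,
\begin{equation}
w_y=(p_y^\alpha+p_{-y}^\alpha)^\beta,\qquad
r_y=\frac{|p_y^\alpha-p_{-y}^\alpha|}{p_y^\alpha+p_{-y}^\alpha},
\end{equation}
and we set $d=\sum_{y>0}w_y$.

\begin{definition}[\cite{H25}]
The $\alpha$-BISO curve is the nondecreasing, left-continuous step function $f:(0,d]\to J$ that has one step of height $K(r_y)$ and width $w_y$ for each $y>0$. The $\alpha$-Lorenz curve is its integral $F(t)=\int_0^t f$, for $0\le t\le d$.
\end{definition}

\section{Main results}

We begin with the integral formula of~\cite{H25}. Put $s=|2x-1|$ and define the continuous function $\Lambda_s:J\to J$ by
\begin{equation}\label{eq:Lambda}
\Lambda_s(K(r))=K(sr).
\end{equation}
The two numbers $x\,p_{\pm y}^\alpha+(1-x)\,p_{\mp y}^\alpha$ have sum $w_y^\alpha$ and absolute difference $sr_yw_y^\alpha$. Their $\beta$-th powers therefore add up to $w_yK(sr_y)$, and~\eqref{eq:sibson} becomes
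\begin{equation}\label{eq:rep}
e^{(1-\beta)I^S_\alpha(X:Y)}=\sum_{y>0}w_yK(sr_y)=\int_0^d\Lambda_s(f(t))\dd t .
\end{equation}
At $s=1$ the mutual information vanishes, so $F(d)=1$. Since $K'$ has the sign of $\beta-1$, the mutual information is largest at $s=0$, so\footnote{The second term is printed with the opposite sign in~\cite[Eq.~(3.3)]{H25}. This is harmless, since all that matters is that $C_\alpha$ determines $d$.}
\begin{equation}
C_\alpha=\log2+\frac{\log d}{1-\beta}.
\end{equation}
Thus all $\alpha$-Lorenz curves of a given $\alpha$-capacity run from $(0,0)$ to the same point $(d,1)$.

To find the curvature of $\Lambda_s$ we use the following classical fact~\cite{Laguerre,Jameson}.

\begin{lemma}\label{lem:zeros}
If $q_1,\dots,q_n>0$ are distinct and $c_1,\dots,c_n$ are nonzero reals, then $z\mapsto\sum_j c_jq_j^{\,z}$ has at most $n-1$ real zeros, counted with multiplicity.
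\end{lemma}
\begin{proof}
This is clear for $n=1$. For $n>1$, divide by $q_n^{\,z}$ and differentiate. The result is a sum of the same kind with $n-1$ terms, and by Rolle's theorem at most one zero is lost. \qed
\end{proof}

The next lemma is a strict form of~\cite[Lemma~IV.10]{H20}. Its proof is the new step.

\begin{lemma}\label{lem:sign}
Let $0<s<1$. In the interior of $J$, the second derivative $\Lambda_s''$ has the same sign (positive, zero or negative) as
\begin{equation}
c=(1-\beta)(\beta-2)(\beta-3).
\end{equation}
Moreover, $\Lambda_s'$ extends continuously to $J$.
\end{lemma}
\begin{proof}
For $0<r<1$ we have $K'=\beta2^{-\beta}g$ and $g'=(\beta-1)u$, where
\[
g(r)=(1+r)^{\beta-1}-(1-r)^{\beta-1},\qquad
u(r)=(1+r)^{\beta-2}+(1-r)^{\beta-2}.
\]
Differentiating~\eqref{eq:Lambda} twice gives
\begin{equation}\label{eq:derivs}
\Lambda_s'(K(r))=\frac{s\,g(sr)}{g(r)},\qquad
\Lambda_s''(K(r))=\frac{2^\beta s\,(\beta-1)}{\beta\,g(r)^3}\,E(\beta),
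\end{equation}
where
\begin{align}
E(\beta)&=s\,u(sr)g(r)-g(sr)u(r)\label{eq:E1}\\
&=\sum_{\sigma,\tau=\pm1}(s\tau-\sigma)\,\big[(1+\sigma sr)(1+\tau r)\big]^{\beta-2}.\label{eq:E2}
\end{align}
In multiplying out we used $s\tau(1+\tau r)-\sigma(1+\sigma sr)=s\tau-\sigma$. The factor in front of $E$ in~\eqref{eq:derivs} is positive, because $g$ has the sign of $\beta-1$.

Now fix $r$ and $s$, and regard $E$ as a function of $\beta\in\mathbb R$. For $\beta=1,2,3$ we have $g(r)=0,\,2r,\,4r$, and in the last two cases $u\equiv2$. So~\eqref{eq:E1} gives
\[
E(1)=E(2)=E(3)=0 .
\]
The sum~\eqref{eq:E2} has four distinct bases and nonzero coefficients. By Lemma~\ref{lem:zeros}, these three zeros are simple and there are no others. The largest base, $(1+sr)(1+r)$, has coefficient $s-1<0$, so $E$ is negative for large $\beta$. Hence $E(\beta)$ has the sign of $c$ for every $\beta$.

In particular $\Lambda_s'$ is monotone. It lies in $[0,1]$ by~\eqref{eq:derivs}, as $|g|$ is increasing, so it has finite limits at the endpoints of $J$. \qed
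\end{proof}

We can now prove~\cite[Theorem~1]{H25}, with an added statement on strictness. What remains is the classical tangent line argument for majorization inequalities~\cite{Fuchs}, which we write out.

\begin{theorem}[Lorenz curve criterion]\label{thm:main}
Let $\alpha\in(0,\infty)\setminus\{1\}$, and let $W_1,W_2$ be BISO channels of equal $\alpha$-capacity whose $\alpha$-Lorenz curves satisfy $F_1\le F_2$. Then
\begin{align}
W_1\mca W_2&\qquad\text{if }\alpha\in(0,\tfrac13]\cup[\tfrac12,1)\cup(1,\infty),\\
W_2\mca W_1&\qquad\text{if }\alpha\in[\tfrac13,\tfrac12].
\end{align}
If $\alpha\notin\{\frac13,\frac12\}$ and $F_1\neq F_2$, the inequality between the mutual informations is strict at every $x\notin\{0,\frac12,1\}$.
\end{theorem}
\begin{proof}
Fix $x$. Write $I_i$ for the mutual information of $W_i$ and $f_i$ for its $\alpha$-BISO curve. The function $\Lambda_s$ is affine if $s\in\{0,1\}$, by~\eqref{eq:Lambda}, and also if $\beta\in\{2,3\}$, by Lemma~\ref{lem:sign}. In these cases~\eqref{eq:rep} depends on the channel only through $d$ and $F(d)=1$, so $I_1=I_2$.

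In all other cases $\Phi=c\Lambda_s$ is strictly convex and differentiable on $J$. Choose $0=t_0<\dots<t_N=d$ so that $f_1$ and $f_2$ take constant values $a_j$ and $b_j$ on $(t_{j-1},t_j]$. The slopes $\lambda_j=\Phi'(b_j)$ are nondecreasing in $j$. The gaps $D_j=F_2(t_j)-F_1(t_j)$ are nonnegative, with $D_0=D_N=0$. Since $\Phi$ lies above its tangents,
\begin{align}
\int_0^d\big(\Phi(f_1)-\Phi(f_2)\big)\dd t
&\ge\sum_{j=1}^N\lambda_j(a_j-b_j)(t_j-t_{j-1})\label{eq:tangent}\\
&=\sum_{j=1}^N\lambda_j(D_{j-1}-D_j)
=\sum_{j=1}^{N-1}(\lambda_{j+1}-\lambda_j)D_j\ge0 .\nonumber
\end{align}
The first inequality is strict unless $f_1=f_2$. By~\eqref{eq:rep}, the left side of~\eqref{eq:tangent} equals $c\,(e^{(1-\beta)I_1}-e^{(1-\beta)I_2})$. As $I\mapsto(1-\beta)e^{(1-\beta)I}$ is strictly increasing, we obtain
\begin{equation}
(\beta-2)(\beta-3)(I_1-I_2)\ge0,
\end{equation}
strictly if $F_1\ne F_2$. The factor $(\beta-2)(\beta-3)$ is negative for $\frac13<\alpha<\frac12$ and positive for $\alpha\notin[\frac13,\frac12]$. \qed
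\end{proof}

The first paragraph of the proof did not use $F_1\le F_2$. This recovers~\cite[Corollary~1]{H25} without further calculation.

\begin{corollary}\label{cor:equal}
For $\alpha\in\{\frac13,\frac12\}$, BISO channels of equal $\alpha$-capacity have the same $I^S_\alpha$ at every input distribution.
\end{corollary}

The extremality of the BEC and the BSC~\cite[Corollary~2]{H25} follows by comparing slopes, as in~\cite{GNSW,H25}.

\begin{corollary}\label{cor:extremal}
Suppose that a BISO channel $W$, a BSC and a BEC have equal $\alpha$-capacity. For $\alpha\in(0,\frac13]\cup[\frac12,1)\cup(1,\infty)$,
\begin{equation}
\mathrm{BEC}\mca W\mca\mathrm{BSC}.
\end{equation}
For $\alpha\in[\frac13,\frac12]$ both relations hold in the opposite direction.
\end{corollary}
\begin{proof}
Write $J=[m,M]$. The curve $F_W$ is convex, joins $(0,0)$ to $(d,1)$, and has slopes in $J$. Hence
\[
\max\{mt,\;1-M(d-t)\}\le F_W(t)\le t/d .
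\]
The BSC has a single step, so its curve is the upper bound. The BEC has only the biases $0$ and $1$, hence only the slopes $m$ and $M$, so its curve is the lower bound. Now apply Theorem~\ref{thm:main}. \qed
\end{proof}

\subsection{Arimoto mutual information}
Arimoto's mutual information $I^A_\alpha$~\cite{Arimoto} is given by~\eqref{eq:sibson} with $x$ replaced by $x^\alpha/(x^\alpha+(1-x)^\alpha)$. This substitution is a bijection of $[0,1]$ that fixes $0$, $\frac12$ and $1$ and does not depend on the channel. Theorem~\ref{thm:main} and Corollaries~\ref{cor:equal} and~\ref{cor:extremal} therefore hold unchanged for $I^A_\alpha$.

\section{Conclusions}
The R\'enyi Lorenz curve criterion for BISO channels of equal $\alpha$-capacity comes down to the sign of the four-term sum~\eqref{eq:E2}. The orders $\frac12$ and $\frac13$ are exceptional because $K'$ is linear there. The ordering reverses at each of them because the zeros are simple, and it reverses nowhere else because the only remaining zero, at $\alpha=1$, is offset by the sign change of $1-\beta$ in~\eqref{eq:sibson}. The method relies on the bases in~\eqref{eq:E2} being independent of the order. It would be interesting to know whether it can be adapted to the other R\'enyi combining functions considered in~\cite{H20}.

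\end{document}
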